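# Matrix isotonic regression and self-induced smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The isotonic regression of a matrix-valued function is its $L^2$ projection on the functions that increase in the Löwner order. We derive the asymptotic theory of the resulting least squares estimator. We assume an equidistant design, independent subexponential errors with a nondegenerate Lipschitz covariance, and a $C^3$ regression function whose derivative has constant positive rank. For full rank, versions of Marshall's inequality and the Kiefer–Wolfowitz theorem hold, and there is a cube root limit. For deficient rank both classical theorems fail, and the estimator smooths the data without any tuning parameter. The block that couples the range and the kernel of the derivative behaves like a kernel estimator with bandwidth of order $n^{-1/5}$, and is asymptotically normal at rate $n^{2/5}$. A convex variational problem determines this bandwidth, together with a deterministic bias of order $n^{-2/5}$.

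## 1. Introduction

Let $\mathbb S_p$ be the space of real symmetric $p\times p$ matrices, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Write $x\preceq y$ if $y-x$ is positive semidefinite, and define the closed convex cone

$$\mathcal K=\{f\in L^2([0,1];\mathbb S_p): f(s)\preceq f(t)\text{ for }0<s\le t<1\}.$$

The *continuous isotonic regression* $g^*$ of a function $g$ is the minimizer over $f\in\mathcal K$ of

$$\|f-g\|^2=\int_0^1|f(t)-g(t)|^2\,dt.\tag{1}$$

Suppose that we observe

$$Y_i=f_0(i/n)+Z_i,\qquad i=1,\dots,n,\tag{2}$$

with $f_0\in\mathcal K$. Let $g_n$ equal $Y_i$ on the cell $[(i-1)/n,i/n)$. Averaging over cells preserves $\mathcal K$, so $\hat f_n=g_n^*$ is a step function, and its values form the least squares estimator. We take monotone functions to be right continuous.

For $p=1$, $g^*$ is the slope of the greatest convex minorant of the primitive of $g$. Groeneboom and Jongbloed (2010) use this to show that several maximum smoothed likelihood estimators are continuous isotonic regressions. The same representation underlies three classical facts.

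- The primitive of $\hat f_n$ is uniformly at least as accurate as that of $g_n$ (Marshall, 1970), and is therefore $\sqrt n$-consistent.
- If $f_0'>0$, the two primitives differ by $n^{-2/3}$, up to logarithms (Kiefer and Wolfowitz, 1976; Durot and Tocquet, 2003).
- If $f_0'(t)>0$, then $\hat f_n(t)$ converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution (Brunk, 1970).

A normal limit at rate $n^{2/5}$ is obtained by adding a smoothing step or a roughness penalty, which has to be tuned. See Mammen (1991), Tantiyaswasdikul and Woodroofe (1994), Pal and Woodroofe (2007) and Groeneboom et al. (2010).

For $p>1$ the order is not a lattice, and a greatest convex minorant need not exist. Estimation of a fixed number of Löwner ordered matrices is studied by Anderson et al. (1986) and Calvin and Dykstra (1991a,b). Other vector versions of isotonic regression appear in Sasabuchi et al. (1983) and Bao et al. (2026). The closest asymptotic work is that of Groeneboom et al. (2008), who obtain cube root limits for a coupled system of coordinatewise monotone estimators. We know of no asymptotic theory for (2).

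In this paper we show that the answer depends on the rank of $f_0'$. Under the conditions of Section 2, all three facts have matrix versions when the rank is full. When the rank is constant and strictly between $0$ and $p$, the primitive of $\hat f_n$ has an error of exact order $n^{-2/5}$. The estimator then splits into three blocks, with a cube root limit, a normal limit and a deterministic limit respectively.

The reason can be seen for $p=2$, where the constraint reads

$$f_{11}'\ge0,\qquad f_{22}'\ge (f_{12}')^2/f_{11}'.\tag{3}$$

Suppose that only the $(1,1)$ entry of $f_0$ increases. Every oscillation of the fitted $f_{12}$ forces $f_{22}$ to rise, which the data oppose. The Lagrange multiplier of (3) therefore acts as a roughness penalty on $f_{12}$. The term involved is the curvature term of semidefinite programming (Shapiro, 1997), and the passage from a penalty to an equivalent kernel is familiar from spline theory (Silverman, 1984; Pal and Woodroofe, 2007). What we prove is that the multiplier settles on a deterministic function of size $n^{-2/5}$, which gives a bandwidth of order $n^{-1/5}$.

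Section 2 contains an $L^2$ expansion of $\hat f_n$, two examples and the proof. In Section 3 we apply the expansion to find the pointwise limits of all three blocks. We treat only the quadratic criterion (1), and we do not treat changes of rank.

## 2. Main result and some examples

We assume the following throughout.

**(A1)** $f_0\in C^3([0,1];\mathbb S_p)$, and $f_0'(t)\succeq0$ has the same rank $r\ge1$ for all $t\in[0,1]$.

**(A2)** For each $n$, the errors $Z_i\in\mathbb S_p$ are independent and centered, and $\mathbb E\exp(|Z_i|/\sigma_0)\le2$ for a fixed $\sigma_0$. The covariance operator of $Z_i$ is $\Gamma(i/n)$, where $\Gamma$ is Lipschitz and positive definite on $[0,1]$.

The projection $\Pi(t)$ on the kernel of $f_0'(t)$ is of class $C^2$. Solving $U'=(\Pi'\Pi-\Pi\Pi')U$, as in Kato (1966), gives a $C^2$ orthogonal matrix $U=(R,V)$. The $r$ columns of $R$ span the range of $f_0'$, those of $V$ span its kernel, and

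$$V'=R\Omega,\qquad R'=-V\Omega^T\tag{4}$$

for an $r\times(p-r)$ matrix function $\Omega$. If the kernel does not move, $\Omega=0$. If $r=p$ we take $U=R=\mathrm{Id}$. Subscripts $11$, $12$, $22$ refer to blocks in this frame. Put

$$A=R^Tf_0'R\succ0,\qquad a_0(t)=\int_0^tA.$$

Let $\xi$ be the step function with value $U(i/n)^TZ_iU(i/n)$ on the $i$th cell, and let $\zeta=\xi_{12}$. If $Z$ is centered with covariance $\Gamma(t)$, denote the covariances of $R^TZR$ and $Z_{12}=R^TZV$ by $\Gamma_{11}(t)$ and $\Gamma_{12}(t)$, and put

$$Q(t)=\mathbb E\big[Z_{12}^TA(t)^{1/2}Z_{12}\big]\succ0.$$

The expansion has three ingredients. The first is the isotonic regression $\hat a$ of the $\mathbb S_r$-valued step function $g^\circ$, equal to $a_0(i/n)+\xi_{11}$ on the $i$th cell. This is a problem of full rank.

The second is the minimizer $m$ of

$$\int_0^1\Big\{|m'|^2+2|\Omega m|^2+\operatorname{tr}\big(Qm^{-1/2}\big)\Big\}\,dt\tag{5}$$

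over $m\in H_0^1([0,1];\mathbb S_{p-r})$ with $m\succeq0$, the trace being infinite for singular $m$. By Lemma 2 below, $m$ exists, is unique and is positive definite on $(0,1)$. We put $M_0=VmV^T$. By (4), the blocks $11$, $12$, $22$ of $M_0'$ are $0$, $\Omega m$ and $m'$.

The third is a Laplace kernel smoother. Let $\Lambda(t)$ be the positive definite operator $x\mapsto A(t)^{1/2}x\,m(t)^{-1/2}$ on $r\times(p-r)$ matrices, and define

$$b_n(t)=\tfrac12n^{1/5}\Lambda(t)\int_0^1\exp\{-n^{1/5}|t-s|\Lambda(t)\}\,\zeta(s)\,ds.\tag{6}$$

**Theorem 1.** *Assume (A1) and (A2), with $r<p$. Then for every $j>0$,*

$$\left\|\hat f_n-f_0-U\begin{pmatrix}\hat a-a_0&b_n\\ b_n^T&0\end{pmatrix}U^T+n^{-2/5}M_0'\right\|=o_P\big(n^{-2/5}(\log n)^{-j}\big)\tag{7}$$

*and*

$$\sup_{0\le t\le1}\left|n^{2/5}\int_0^t(g_n-\hat f_n)-M_0(t)\right|=o_P\big((\log n)^{-j}\big).\tag{8}$$

Since $\int_0^t(g_n-f_0)=O_P(n^{-1/2})$ uniformly, (8) shows that $n^{2/5}\int_0^t(\hat f_n-f_0)\to-M_0(t)\ne0$ for $0<t<1$. So Marshall's inequality fails, even if a constant depending on $f_0$ is allowed, and so does the Kiefer–Wolfowitz approximation. We look at two special cases before turning to the proof.

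**Example 1.** *One increasing entry.* Let $p=2$ and $f_0=\operatorname{diag}(a_0,0)$ with $a_0'>0$, and let the off-diagonal errors have variance $\sigma^2$. Then $Q=\sigma^2\sqrt{a_0'}$ and

$$m''=-\tfrac14Q\,m^{-3/2},\qquad m(0)=m(1)=0.$$

This is a singular boundary value problem of the type studied by Taliaferro (1979). For linear $a_0$ we have $m'^2=Q\{m^{-1/2}-m(1/2)^{-1/2}\}$, and integration gives $m(1/2)=(2\sqrt Q/(3\pi))^{4/5}$.

The fitted off-diagonal entry is asymptotically a kernel estimator with local bandwidth $n^{-1/5}\sqrt{m/a_0'}$. The fitted $(2,2)$ entry is asymptotically $-n^{-2/5}m'$. Scalar isotonic regression of that entry alone would have error $O_P(n^{-1/2})$ at interior points.

**Example 2.** *An increasing covariance matrix.* Let $Y_i=x_ix_i^T$, with independent $x_i\sim N(0,f_0(i/n))$ and $p\ge2$. Suppose that $f_0(t)=f_0(0)+\int_0^tvv^T$, where $f_0(0)\succ0$ and $v$ is a nonvanishing $C^2$ vector function. Then (A1) and (A2) hold with $r=1$, and

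$$Q=|v|^{-1}V^T\{(v^Tf_0v)f_0+f_0vv^Tf_0\}V.$$

Here $\hat a$ is a scalar isotonic regression. If the direction of $v$ rotates, the off-diagonal block has the bias $-n^{-2/5}\Omega m$.

We need some notation. Put $N=n^{1/5}$, $L=\log n$ and $\delta(t)=\min(t,1-t)$. The letters $c,C$ denote positive constants. We write $x=\tilde O(y)$ if $|x|\le CL^Cy$.

Extend $\xi$ to $\mathbb R$ by reflection in $0$ and $1$, and let $S(t)=\int_0^t\xi$. By Bernstein's inequality and a union bound over pairs of cells, there is a $C_0$ such that, with probability tending to one,

$$|S(t)-S(s)|\le\omega(|t-s|)\ \text{ for }|t-s|\le1,\qquad \omega(x)=C_0L\min\big(x,\sqrt{x/n}\big).\tag{9}$$

All pathwise bounds below refer to this event. On it, $g_n=f_0+U\xi U^T+\tilde O(1/n)$. Note that $\omega'(x)\le\omega(x)/x$ and $\int_0^1(\omega(x)/x)^2dx=\tilde O(1/n)$.

The proof rests on four lemmas, which are proved in the Appendix. The first is a form of the decomposition of Moreau (1962).

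**Lemma 1.** *Let $g$ be a step function and $\hat M(t)=\int_0^t(g-g^*)$. Then $\hat M\succeq0$, $\hat M(1)=0$ and $\int\langle\hat M,dg^*\rangle=0$. For every bounded $f\in\mathcal K$ and every $M\in H_0^1$ with $M\succeq0$,*

$$\|g^*-f\|^2\le\|g-f-M'\|^2+2\int\langle M,df\rangle.\tag{10}$$

**Lemma 2.** *Problem (5) has a unique minimizer $m$. It is of class $C^2$ on $(0,1)$, its eigenvalues lie between $c\delta^{4/5}$ and $C\delta^{4/5}$, and $|m'|\le C\delta^{-1/5}$, $|m''|\le C\delta^{-6/5}$. Moreover*

$$V^TM_0''V=-\Xi,\qquad \Xi_{kl}=\frac{Q_{kl}}{2\mu_k\mu_l(\mu_k+\mu_l)},\tag{11}$$

*where the entries refer to an orthonormal basis in which $m(t)=\operatorname{diag}(\mu_k^2)$, $\mu_k>0$.*

The next lemma is a maximum principle. It takes the place of the convex minorant.

**Lemma 3.** *Let $J\subset[0,1]$ be a compact interval and $a:J\to\mathbb S_r$ bounded and nondecreasing. Let $\Sigma\succeq0$ be continuous on $J$, with $\int_J\langle\Sigma,da\rangle=0$. Fix $s\in J$, and let $d(w)$ be the oscillation of $\Sigma+\int(a-a_0)$ on $J\cap[s-w,s+w]$. There are $c_1,C_1>0$, depending only on $a_0$, with the following properties.*

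*(a) If $\Sigma$ vanishes at both ends of $J$, then $\max_J|\Sigma|\le C_1d(1)$.*

*(b) Suppose that $\max_J|\Sigma|\le c_1w_0^2$, and that $\Sigma$ vanishes at each end of $J$ at distance less than $2w_0$ from $s$. If $C_1d(2w)\le c_1w^2/4$ for $w=w_0,w_0/2,\dots,2^{-k}w_0$, then $|\Sigma(s)|\le c_1(2^{-k}w_0)^2$.*

Put $\varepsilon=\hat a-a_0$ and $M^\circ(t)=\int_0^t(g^\circ-\hat a)$. For $r=p$ we have $\varepsilon=\hat f_n-f_0$, so the last lemma contains the full rank versions of the Marshall and Kiefer–Wolfowitz theorems.

**Lemma 4.** *For all data, $\sup_t|\int_0^t\varepsilon|\le C\sup_t|\int_0^t(g^\circ-a_0)|$. On the event (9), $\sup|M^\circ|=\tilde O(n^{-2/3})$ and $\|\varepsilon\|=\tilde O(n^{-1/3})$.*

We also use an elementary bound. If $u$ is real and nondecreasing, $u_0$ is $\ell$-Lipschitz and $x=|u(t)-u_0(t)|$, then

$$\int_{t-w}^{t+w}(u-u_0)^2\ge\tfrac14x^2\min\{x/(2\ell),w\}.\tag{12}$$

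For matrix functions we apply it to the quadratic forms $v^T(\cdot)v$.

**Proof of Theorem 1.** We construct $f$ and $M$ for which the right side of (10) is small.

Fix $\nu>0$ and put $\eta=L^{-\nu}$ and $I=[\eta,1-\eta]$. Let $\bar t$ be the point of $I$ nearest to $t$. With $\gamma=1/40$, split $(\eta,1-\eta]$ into intervals $J_k=(t_{k-1},t_k]$ of equal length $h\asymp N^{-1-2\gamma}$. By Lemma 4 and (12),

$$\varepsilon(t)=\tilde O(N^{-10/9})=\tilde O(hN^{-\gamma})\qquad\text{if }\delta(t)\ge\eta/2.\tag{13}$$

*Step 1: the smoother.* Let $k_t(u)=\frac N2\Lambda(\bar t)e^{-N|u|\Lambda(\bar t)}$, and define

$$b(t)=\int_{\mathbb R} k_t(u)\zeta(t-u)\,du,$$

$$X(t)=\int_{\mathbb R} k_t(u)\{S_{12}(t)-S_{12}(t-u)\}\,du=\frac12\int_{\mathbb R}\operatorname{sgn}(u)e^{-N|u|\Lambda(\bar t)}\zeta(t-u)\,du.$$

By Lemma 2 the eigenvalues of $\Lambda(\bar t)$ have exact order $\delta(\bar t)^{-2/5}$. Hence (9), with an integration by parts for $b$, gives

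$$|X(t)|\le CLN^{-3}\delta(\bar t)^{1/5},\qquad |b(t)|\le CLN^{-2}\delta(\bar t)^{-1/5}.\tag{14}$$

For constant $\Lambda$ we would have $X'=\zeta-b$ and $b'=-N^2\Lambda^2X$. The map $t\mapsto\Lambda(\bar t)$ has Lipschitz constant $\tilde O(1)$, and the terms produced by its variation are estimated in the same way as $X$ and $b$. With $\Phi=N^2Xm^{-1}$ we obtain

$$X'=\zeta-b+\tilde O(N^{-3})\ \text{ on }[0,1],\qquad b'=-A\Phi+\tilde O(N^{-2})\ \text{ on }I.\tag{15}$$

On $I$ we have $\Phi=\tilde O(N^{-1})$. Since $\omega(h)=\tilde O(N^{-3-\gamma})$, the oscillation of $\Phi$ on each $J_k$ is $\tilde O(N^{-1-\gamma})$.

Put $\lambda=2\omega(\delta)$. By reflection, $X(0)=X(1)=0$. As $\Lambda(\bar t)$ is constant on each component of $[0,1]\setminus I$, (9) gives $|X|\le C\lambda$ there. Our target is

$$T=f_0+U\begin{pmatrix}\varepsilon&b\\ b^T&0\end{pmatrix}U^T-N^{-2}M_0'.$$

*Step 2: a law of large numbers.* For $t\in I$, $X(t)$ is a linear function of the $Z_i$, with coefficients bounded by $Cn^{-1}e^{-cN|t-i/n|}$. The reflected terms are exponentially small. Since $\Gamma_{12}$ is Lipschitz, comparing a sum with an integral gives

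$$\mathbb E\,\Phi^TA\Phi=\frac{N^{-2}}4\int_{\mathbb R}m^{-1}\,\mathbb E\big[(e^{-|u|\Lambda}Z_{12})^TA(e^{-|u|\Lambda}Z_{12})\big]\,m^{-1}du+\tilde O(N^{-3}).$$

Choose bases in which $A=\operatorname{diag}(\theta_i^2)$ and $m=\operatorname{diag}(\mu_k^2)$. Then $\Lambda$ multiplies entry $(i,k)$ by $\theta_i/\mu_k$. Entry $(k,l)$ of the main term is therefore

$$\frac{N^{-2}}{4\mu_k^2\mu_l^2}\sum_i\frac{2\theta_i^2\,\mathbb E[(Z_{12})_{ik}(Z_{12})_{il}]}{\theta_i/\mu_k+\theta_i/\mu_l}=N^{-2}\Xi_{kl}.$$

The errors have bounded fourth moments. If two linear forms in them have coefficients bounded by $x_i$, and two others by $y_i$, the covariance of the two products is thus at most $C(\sum x_iy_i)^2$. So entries of $\Phi^TA\Phi$ at $s$ and $t$ have covariance $\tilde O(N^{-4}e^{-cN|t-s|})$.

It follows that $W(t)=\int_\eta^t(\Phi^TA\Phi-N^{-2}\Xi)$ satisfies $\mathbb E|W(t)|^2=\tilde O(N^{-5})$ uniformly on $I$. By Markov's inequality we may assume from now on that

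$$\int_0^1|W(\bar t)|^2dt\le N^{-9/2}.\tag{16}$$

*Step 3: the function $M$.* Define

$$D=N^{-2}m+S_{22}(t)-tS_{22}(1)+2\lambda\,\mathrm{Id},\qquad \psi=XD^{-1}X^T.$$

By (9), $D\succeq N^{-2}m+\lambda\,\mathrm{Id}$ and $D=N^{-2}m+\tilde O(N^{-5/2})$. On $I$ it follows that $XD^{-1}=\Phi+\tilde O(N^{-3/2})$ and $\psi=\tilde O(N^{-4})$, and that $\psi$ oscillates by $\tilde O(N^{-4-\gamma})$ on each $J_k$.

We need a regular majorant of $\psi$. Interpolate $\psi$ linearly between the $t_k$ and add a multiple of the identity, to get $\Psi_1$ with $0\preceq\Psi_1-\psi=\tilde O(N^{-4-\gamma})$ on $I$. Let $\Psi_1$ fall linearly to zero over the two adjacent intervals of length $h$.

Outside $I$, Step 1 gives $\psi\preceq\Psi_2\,\mathrm{Id}$, where

$$\Psi_2=C\min\big(\lambda,\ L^2N^{-4}\eta^{2/5}\delta^{-4/5}\big).$$

There $|\Psi_2'|\le C\lambda/\delta$. Let $\Psi_2$ fall linearly to zero over the first and last $J_k$, and vanish between them. Then $\|\Psi_1'\|+\|\Psi_2'\|=\tilde O(N^{-5/2})$.

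With $\Psi=\Psi_1+\Psi_2\,\mathrm{Id}$, put

$$P=\begin{pmatrix}M^\circ+\Psi&X\\ X^T&D\end{pmatrix},\qquad M=UPU^T.$$

Then $M\in H_0^1$. Also $M\succeq0$, because the Schur complement $M^\circ+\Psi-\psi$ is positive semidefinite.

Write $M=N^{-2}M_0+UP_1U^T$. By Lemma 4, $P_1=\tilde O(N^{-5/2})$ uniformly, so the terms in which $U$ is differentiated have this order. Using (15), $(M^\circ)'=\xi_{11}-\varepsilon+O(1/n)$ and $\|\lambda'\|=\tilde O(N^{-5/2})$, we obtain

$$\sup|M-N^{-2}M_0|+\|g_n-M'-T\|=\tilde O(N^{-5/2}).\tag{17}$$

*Step 4: the function $f$.* The function $T$ need not be monotone. We approximate it by tilting the jumps of $\hat a$. Put $B(t)=\int_\eta^{\bar t}U^TM_0''U$, whose derivative is $\tilde O(1)$. With $\Delta_k$ denoting the increment over $J_k$, set

$$\alpha_k=\Delta_k(\hat a-N^{-2}B_{11}),\qquad\beta_k=\Delta_k(b-N^{-2}B_{12}).$$

By (13) and (15), for every $t\in J_k$,

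$$\alpha_k=h\{A(t)+\tilde O(N^{-\gamma})\},\qquad \alpha_k^{-1}\beta_k=-\Phi(t)+\tilde O(N^{-1-\gamma}).\tag{18}$$

The matrix $O_k=(\Delta_k\hat a)^{-1/2}\alpha_k^{1/2}$ equals $\mathrm{Id}+\tilde O(N^{-2})$. Define an $r\times p$ matrix function $G$ by $G=O_k(\mathrm{Id},\alpha_k^{-1}\beta_k)$ on $J_k$ and $G=(\mathrm{Id},0)$ elsewhere. Let $\varphi$ satisfy $d\varphi=G^Td\hat a\,G\succeq0$. Then

$$\Delta_k\varphi=\begin{pmatrix}\alpha_k&\beta_k\\ \beta_k^T&\beta_k^T\alpha_k^{-1}\beta_k\end{pmatrix}.$$

Put

$$E(t)=\begin{pmatrix}\varepsilon(t)&b(\bar t)\\ b(\bar t)^T&0\end{pmatrix},\qquad\rho=\varphi-\operatorname{diag}(a_0,0)-E+N^{-2}B,$$

and choose the constant in $\varphi$ so that $\rho(\eta)=0$.

The function $\rho$ is constant on each side of $I$, and its blocks $11$ and $12$ vanish at every $t_k$. By (11) and (18), $\rho_{22}(t_k)=W(t_k)+\tilde O(N^{-2-\gamma})$. This is where the equation for $m$ is used. Within each $J_k$, $\rho$ varies by $\tilde O(hN^{-1})$. Hence (16) gives $\|\rho\|=\tilde O(N^{-2-\gamma})$.

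Now define

$$f(t)=f_0+U(E+\rho)U^T-N^{-2}M_0'(\bar t)-\int_\eta^t\big\{U'(E+\rho)U^T+U(E+\rho)U'^T\big\}.$$

Then $df=U\,d\varphi\,U^T\succeq0$, so $f$ is a bounded element of $\mathcal K$.

After an integration by parts in the terms containing $E$, the integral is bounded by $C\|\rho\|+C\sup_t|\int_\eta^tE|$. The primitives of $\varepsilon$ and $b$ are $\tilde O(N^{-5/2})$, by Lemma 4 and (15). By (14) and Lemma 2, the functions $b(t)$, $b(\bar t)$, $N^{-2}M_0'(t)$ and $N^{-2}M_0'(\bar t)$ have $L^2$ norm at most $CLN^{-2}\eta^{3/10}$ outside $I$. Therefore, for large $n$,

$$\|f-T\|\le CLN^{-2}\eta^{3/10}.\tag{19}$$

*Step 5: conclusion.* We have $\int\langle M,df\rangle=\int\langle GPG^T,d\hat a\rangle$. On $J_k$, completing the square gives

$$GPG^T=O_k\big\{M^\circ+\Psi-\psi+(\alpha_k^{-1}\beta_k+XD^{-1})D(\alpha_k^{-1}\beta_k+XD^{-1})^T\big\}O_k^T.$$

By (18) and Lemma 4, this equals $M^\circ+\Psi_2\,\mathrm{Id}+\tilde O(N^{-4-\gamma})$. The mass of $d\hat a$ on $I$ is bounded.

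Outside $I$ we have $GPG^T=M^\circ+\Psi_2\,\mathrm{Id}+\Psi_1$. There $\Psi_1$ contributes $\tilde O(hN^{-4})$, by (13). Lemma 1 gives $\int\langle M^\circ,d\hat a\rangle=0$. Finally,

$$\int\Psi_2\,d\operatorname{tr}\hat a=\int\Psi_2\operatorname{tr}A-\int\Psi_2'\operatorname{tr}\varepsilon\le CL^2N^{-4}\eta^{3/5}+\tilde O(N^{-5/2-5/3}).$$

So $\int\langle M,df\rangle\le CL^2N^{-4}\eta^{3/5}$ for large $n$. Together with (10), (17) and (19), this yields

$$\|\hat f_n-T\|\le CLN^{-2}\eta^{3/10}.$$

On $I$, $b-b_n$ is smaller than any power of $1/n$. Outside $I$ we have $\mathbb E|b_n(t)|^2\le CN^{-4}\delta(t)^{-2/5}$. Thus $\|b-b_n\|=O_P(LN^{-2}\eta^{3/10})$. Since $\nu$ is arbitrary, (7) follows. Integrating $g_n-\hat f_n-M'$ and using (17) gives (8). $\square$

## 3. Application: Pointwise limit distributions

Let $e=U^T(\hat f_n-f_0)U$ be the error in the moving frame, and fix $t\in(0,1)$. Let

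$$\mathbb Y(u)=\mathbb B(u)+\tfrac12A(t)u^2,\qquad u\in\mathbb R,$$

where $\mathbb B$ is two-sided Brownian motion in $\mathbb S_r$ with covariance $\Gamma_{11}(t)$. We call a process $H$ a *touching minorant* of $\mathbb Y$ if

- $H$ is the primitive of a nondecreasing function $H'$, and $H\preceq\mathbb Y$;
- $\int\langle\mathbb Y-H,dH'\rangle=0$;
- the family $\{\mathbb Y(u)-H(u):u\in\mathbb R\}$ is bounded in probability.

**Theorem 2.** *Assume (A1) and (A2).*

*(i) For $1\le r\le p$, a touching minorant exists. Its derivative is almost surely determined by $\mathbb Y$ and continuous at $0$, and $n^{1/3}e_{11}(t)\to H'(0)$ in distribution.*

*(ii) If $r<p$, then uniformly on compact subsets of $(0,1)$, in probability,*

$$n^{2/5}(e_{12}-b_n)\to-\Omega m,\qquad n^{2/5}e_{22}\to-m'.$$

*In particular, $n^{2/5}e_{12}(t)$ is asymptotically normal, with mean $-\Omega m$ and covariance operator*

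$$\frac14\int_{\mathbb R}\Lambda e^{-|u|\Lambda}\,\Gamma_{12}\,e^{-|u|\Lambda}\Lambda\,du,$$

*all evaluated at $t$.*

For $r=1$ the greatest convex minorant is a touching minorant, so $H'(0)$ is $(4\Gamma_{11}A)^{1/3}$ times a Chernoff variable. In Example 1 the variance in (ii) is $\frac14\sigma^2\sqrt{a_0'/m}$. The proof of (i) follows the scheme of tightness and uniqueness used by Groeneboom et al. (2001, 2008).

**Proof of Theorem 2.** We begin with (ii). Let $I_0$ and $I_1$ be compact intervals in $(0,1)$, with $I_0$ in the interior of $I_1$. We work on the events used in Section 2, with $\nu$ so large that the remainders in (7) and (8) are at most $N^{-2}L^{-2}$ and $L^{-2}$, with probability tending to one. As in (13), $e=\tilde O(N^{-10/9})$ on $I_1$.

Put

$$\hat P=U^T\Big(\int_0^\cdot(g_n-\hat f_n)\Big)U,\qquad \hat X=\hat P_{12},\qquad \hat b=e_{12}+N^{-2}\Omega m,\qquad d\hat\varphi=U^Td\hat f_n\,U.$$

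By (8), $\hat P_{22}^{-1}=N^2\{m^{-1}+O(L^{-2})\}$ on $I_1$. Positive semidefinite matrices with zero inner product have zero product, so Lemma 1 gives $d\hat\varphi\,\hat P=0$. With $\Sigma=\hat P_{11}-\hat X\hat P_{22}^{-1}\hat X^T\succeq0$, this implies

$$d\hat\varphi_{12}=-d\hat\varphi_{11}\,\hat X\hat P_{22}^{-1},\qquad d\hat\varphi_{11}\,\Sigma=0.\tag{20}$$

We have $de=d\hat\varphi-\operatorname{diag}(A,0)\,ds+O(|e|)\,ds$. So the increment of $\hat\varphi_{11}$ over any interval $J\subset I_1$ is $\int_JA+\tilde O(N^{-10/9})$. Using also (4) and (8), we get

$$\hat X'=\zeta-\hat b+O(N^{-2}L^{-2}),\qquad d\hat b=-d\hat\varphi_{11}\hat X\hat P_{22}^{-1}+\tilde O(N^{-10/9})\,ds.\tag{21}$$

For an interval $J$, let $\kappa(J)=1+\sup_J(N^2|\hat b|+N^3|\hat X|)$. Fix a window $I_\tau=[\tau-L^2/N,\tau+L^2/N]\subset I_1$, and write $\kappa=\kappa(I_\tau)$ and $\Lambda=\Lambda(\tau)$. Define a measure $\pi$ on $I_\tau$ by

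$$d\hat b=-N^2\Lambda^2\hat X\,ds+d\pi.$$

Let $J\subset I_\tau$ have length of order $h$. By (21), $\hat X$ oscillates by $\tilde O(N^{-3-\gamma}\kappa)$ on $J$. Replace successively $\hat X$ by one of its values on $J$, $\hat P_{22}^{-1}$ by $N^2m(\tau)^{-1}$, and the increment of $\hat\varphi_{11}$ by $|J|A(\tau)$. This gives

$$|\pi(J)|\le ChN^{-1}L^{-2}\kappa,\qquad |\pi|(J)\le ChN^{-1}\kappa.\tag{22}$$

The functions $x_\pm=\hat b\pm N\Lambda\hat X$ satisfy

$$dx_\pm=\mp N\Lambda x_\pm\,ds\pm N\Lambda\{\zeta+O(N^{-2}L^{-2})\}\,ds+d\pi.$$

Solve for $x_+(\tau)$ from the left end of the window, and for $x_-(\tau)$ from the right end. The initial values are damped by a factor $e^{-cL^2}$. The terms with $\zeta$ give $b(\tau)\pm N\Lambda X(\tau)$, up to $O(Le^{-cL^2})$. On each $J$ the kernel $e^{-N|\tau-s|\Lambda}$ varies by at most $CNh\,e^{-cN|\tau-s|}$, so by (22) the contribution of $\pi$ is $O(N^{-2}L^{-2}\kappa)$. Hence

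$$N^2|\hat b(\tau)-b(\tau)|+N^3|\hat X(\tau)-X(\tau)|\le CL^{-2}\kappa(I_\tau).\tag{23}$$

By (14), it follows that $\kappa(J)\le CL+\frac12\kappa(J^+)$, where $J^+\subset I_1$ is $J$ enlarged by $L^2/N$ on both sides. We also have the crude bound $\kappa(I_1)\le CN^3$. Iterating $\lceil L\rceil$ times shows that $\kappa\le CL$ on a fixed neighbourhood of $I_0$. Now (23) proves the first assertion of (ii). Asymptotic normality follows from Lindeberg's theorem, applied to (6).

Next, $de_{22}=d\hat\varphi_{22}+(\Omega^Te_{12}+e_{12}^T\Omega)\,ds$. Near $I_0$, the function $N^2e_{22}+m'$ is therefore the sum of a nondecreasing function and a $CL$-Lipschitz one. By (7) its $L^2$ norm is at most $L^{-2}$. So (12) shows that it tends to zero uniformly on $I_0$.

We turn to (i). Let $a=\hat\varphi_{11}$, normalized by $a(t)=a_0(t)+e_{11}(t)$. If $r=p$, put $\Sigma=\hat P$. If $r<p$, we have just shown that $e_{12}=\tilde O(N^{-2})$ and $\hat X=\tilde O(N^{-3})$ near $t$. By (4),

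$$de_{11}=da-A\,ds+O(|e_{12}|)\,ds,\qquad \hat P_{11}'=\xi_{11}-e_{11}+O(|\hat X|)+\tilde O(1/n).$$

In both cases, on $J=[t-3h,t+3h]$,

$$\Sigma(s)-\Sigma(t)+\int_t^s(a-a_0)=S_{11}(s)-S_{11}(t)+\tilde O(N^{-4}).\tag{24}$$

The remainder is $o(n^{-2/3})$.

Since $a-a_0=o(h)$ on $J$, the oscillation of $\Sigma$ on $J$ is $o(h^2)$. The increment of $a$ over $J$ has eigenvalues of exact order $h$, and $\int_J\langle\Sigma,da\rangle=0$. It follows that $\max_J|\Sigma|=o(h^2)$.

We can thus apply Lemma 3(b), with $w_0=h$, at any $s$ with $|s-t|\le h$. By (24) and Doob's inequality, its condition on $d(2w)$ fails with probability at most $C/(nw^3)$ for each $w\ge n^{-1/3}$. Summing over the dyadic values $w\ge xn^{-1/3}$ gives, uniformly in $s$,

$$\mathbb P\big(n^{2/3}|\Sigma(s)|>4c_1x^2\big)\le Cx^{-3}+o(1),\qquad x\ge1.\tag{25}$$

With $s=t+un^{-1/3}$, define

$$\mathbb Y_n(u)=n^{2/3}\int_t^s\{\xi_{11}+a_0-a_0(t)\},\qquad H_n(u)=n^{2/3}\Big(\int_t^s\{a-a_0(t)\}-\Sigma(t)\Big).$$

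Then $\mathbb Y_n\to\mathbb Y$ in distribution, and $\mathbb Y_n(u)-H_n(u)=n^{2/3}\Sigma(s)+o_P(1)$ locally uniformly. The quadratic forms of $H_n$ are convex, and by (25) they are bounded in probability at each point. So $(\mathbb Y_n,H_n)$ is tight for locally uniform convergence.

Under such convergence the measures $dH_n'$ converge vaguely. By (20) and (25), every limit point therefore consists of $\mathbb Y$ and a touching minorant.

Let $H_1$ and $H_2$ be touching minorants of the same $\mathbb Y$, and put $F=H_1-H_2$. Then

$$\langle F,dF'\rangle=\langle\mathbb Y-H_2,dH_1'\rangle+\langle\mathbb Y-H_1,dH_2'\rangle\ge0,$$

so $(|F|^2)''\ge2|F'|^2$. A nonconstant convex function tends to infinity in at least one direction, whereas $F(u)$ is bounded in probability. Hence $F'=0$ almost surely. Coupling two limit points conditionally independently given $\mathbb Y$ shows that $H'$ is a function of $\mathbb Y$, the same for all subsequences.

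For fixed $v$, subtracting $\mathbb Y(v)+A(t)vu$ from $\mathbb Y(u+v)$ and $H(u+v)$ gives a copy of $\mathbb Y$ with a touching minorant. So the probability that $H'$ jumps at $v$ does not depend on $v$, and by Fubini's theorem it is zero. Therefore $n^{1/3}e_{11}(t)=H_n'(0)\to H'(0)$ in distribution. $\square$

## Appendix

Here we give the proofs of Lemmas 1–4.

**Proof of Lemma 1.** The projection $g^*$ is a step function. It satisfies $\int\langle g-g^*,f\rangle\le0$ for all $f\in\mathcal K$, with equality for $f=g^*$. Taking $f$ constant, $f=vv^T1_{[t,1]}$ and $f=g^*$ gives the three properties of $\hat M$. Consequently

$$\|g-M'\|^2=\|g^*+(\hat M-M)'\|^2\ge\|g^*\|^2+2\int\langle M-\hat M,dg^*\rangle\ge\|g-\hat M'\|^2.$$

The right side of (10) differs from $\|g-M'\|^2$ by a quantity that does not depend on $M$. It is thus at least its value at $\hat M$, which is $\|g^*-f\|^2+2\int\langle\hat M,df\rangle\ge\|g^*-f\|^2$. $\square$

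**Proof of Lemma 2.** The representation $m^{-1/2}=\pi^{-1}\int_0^\infty(m+s)^{-1}s^{-1/2}ds$ shows that $\operatorname{tr}(Qm^{-1/2})$ is convex in $m$. Its gradient is $-2\Xi$, where

$$\Xi=\frac1{2\pi}\int_0^\infty(m+s)^{-1}Q(m+s)^{-1}s^{-1/2}ds.$$

This matrix has the entries given in (11), and $cm^{-3/2}\preceq\Xi\preceq Cm^{-3/2}$.

The functional (5) is strictly convex, coercive, and finite at $\delta\,\mathrm{Id}$. It is weakly lower semicontinuous by Fatou's lemma. So it has a unique minimizer $m$, which is positive definite almost everywhere.

Let $v$ be a unit vector and $y=v^Tmv$. Perturb $m$ by $s\chi vv^T$, where $\chi\ge0$ is a test function, and let $s\downarrow0$. Monotone convergence and Jensen's inequality give, in the sense of distributions,

$$y''\le C-v^T\Xi v\le C-cy^{-3/2}.$$

Let $y_0=\theta\{t(1-t)\}^{4/5}$. On a component of $\{y<y_0\}$,

$$(y-y_0)''\le C+(C\theta-c\theta^{-3/2})\delta^{-6/5},$$

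which is negative if $\theta$ is small. A concave function that vanishes at both ends of an interval cannot be negative inside it. Hence $m\succeq y_0\,\mathrm{Id}$.

Variations of both signs are now allowed in $(0,1)$, and they give

$$m''-\Omega^T\Omega m-m\Omega^T\Omega=-\Xi.$$

By (4), the left side is $V^TM_0''V$. So $m$ is of class $C^2$ and $|m''|\le C\delta^{-6/5}$. Integrating twice gives the remaining bounds. $\square$

**Proof of Lemma 3.** Let $J'\subset J$ be a compact interval on which $\Sigma+\int(a-a_0)$ has oscillation at most $d$. We claim that if $s_0\in J'$ and $|\Sigma(s_0)|>C_1d$, then some end point $s_1$ of $J'$ satisfies

$$|\Sigma(s_1)|>c_1(s_1-s_0)^2.\tag{26}$$

We may assume that $s_0$ is an interior point. Choose a primitive $F$ of $a_0-a$ such that $\Sigma-F\succeq0$ and $|\Sigma-F|\le Cd$ on $J'$. Since $\langle\Sigma,da\rangle=0$ and $\langle\Sigma,A\rangle\ge c|\Sigma|$,

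$$\langle F,dF'\rangle=\langle F,A\rangle\,ds+\langle\Sigma-F,da\rangle\ge(c|F|-Cd)\,ds.$$

Where $F\ne0$ we have $|F|''\ge\langle F,dF'\rangle/|F|$ as measures. Hence $|F|''\ge c/2$ on the set where $|F|>2Cd/c$.

For large $C_1$ this set contains $s_0$. Being convex there, $|F|$ is nondecreasing from $s_0$ in one of the two directions. It then stays in the set up to the corresponding end point $s_1$, and

$$|F(s_1)|\ge|F(s_0)|+c(s_1-s_0)^2/4.$$

As $|\Sigma-F|\le Cd$, this gives (26) with $c_1=c/4$, if $C_1$ is large enough.

Part (a) follows by taking $J'=J$. For (b), let $\bar\Sigma(w)$ be the maximum of $|\Sigma|$ on $J\cap[s-w,s+w]$, and suppose that $w\le w_0$ and $\bar\Sigma(2w)\le c_1w^2$. Take $J'=J\cap[s-2w,s+2w]$ and $|s_0-s|\le w$. Each end of $J'$ is either a zero of $\Sigma$ or at distance at least $w$ from $s_0$, so (26) is impossible. Hence

$$\bar\Sigma(w)\le C_1d(2w)\le c_1(w/2)^2.$$

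Induction over $w=w_0,\dots,2^{-k}w_0$ completes the proof. $\square$

**Proof of Lemma 4.** By Lemma 1, we can apply Lemma 3 with $J=[0,1]$, $a=\hat a$ and $\Sigma=M^\circ$. Here $M^\circ+\int\varepsilon=\int(g^\circ-a_0)$, so part (a) gives the first assertion.

On the event (9) we have $d(w)=\tilde O(\sqrt{w/n})$, uniformly in $s$. Part (a) then shows that $\max|M^\circ|\le c_1$ for large $n$. Part (b) applies with $w_0=1$, down to a scale $\tilde O(n^{-1/3})$, and gives $\sup|M^\circ|=\tilde O(n^{-2/3})$.

For the last assertion, split $[0,1]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. Let $\delta_k$ be the distance to the nearest end point, and let $\tilde S$ interpolate $S_{11}$ linearly between the end points. By (9),

$$M=S_{11}-\tilde S+2\omega(\delta_k)\,\mathrm{Id}$$

is positive semidefinite and belongs to $H_0^1$. Moreover $\sup|M|=\tilde O((kn)^{-1/2})$ and $\|g^\circ-a_0-M'\|^2=\tilde O(k/n)$. Inequality (10) with $f=a_0$ gives $\|\varepsilon\|^2=\tilde O(n^{-2/3})$. $\square$
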